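# EXACT WORST-CASE RATES OF THE INEXACT LEVENBERG-MARQUARDT METHOD UNDER A HÖLDERIAN LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Levenberg-Marquardt method with parameter $\|F_k\|^\alpha$ and perturbation at most $\|F_k\|^{\alpha+\theta}$, for equations with a Hölderian local error bound of order $\gamma$ and a Jacobian that is Hölder continuous of order $v$. We determine the best exponent in the one-step estimate for the distance to the solution set. For $\gamma>1/(1+v)$ and $\alpha<2(1+v)$ it is
$$\rho=\min\{1+\alpha,\ 1+v,\ \alpha+\theta,\ (1+v)\theta,\ (1+v)(1+v-\alpha/2)\}.$$
For $\gamma\le1/(1+v)$ and $\alpha<2$ it is $\min\{1,\theta,(1+v)(1-\alpha/2)\}$. The method is locally convergent on the whole class if and only if $\gamma>1/(1+v)$ and $\rho>1$. In that case there is a system on which, with suitable perturbations, the order is exactly $\rho$ from every nearby starting point that is not a solution. For $\alpha\ge2v(2+v)/(1+v)$, we construct a system on which the exact method never converges to the solution set unless an iterate lands on it. Parallel results hold for the parameter $\|J_k^TF_k\|^\alpha$.

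*Mathematics Subject Classification.* 65H10, 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, inexact Levenberg-Marquardt method, Hölderian local error bound, order of convergence, lower bounds.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$. We are concerned with the equation
$$F(x)=0,\tag{1}$$
whose solution set $X^*$ is assumed nonempty. Norms are Euclidean, $N(x^*,b)$ is the closed ball of radius $b$ about $x^*$, and $\delta(x)=\operatorname{dist}(x,X^*)$. A subscript $k$ denotes evaluation at $x_k$.

The inexact Levenberg-Marquardt (LM) method is the iteration
$$x_{k+1}=x_k+d_k,\qquad (J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k+p_k,\tag{2}$$
where the perturbation $p_k$ is the residual left by the linear solver. Two standard rules are
$$\lambda_k=\|F_k\|^\alpha,\qquad\|p_k\|\le\|F_k\|^{\alpha+\theta},\tag{3}$$
$$\lambda_k=\|J_k^TF_k\|^\alpha,\qquad\|p_k\|\le\|J_k^TF_k\|^{\alpha+\theta}.\tag{4}$$
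Here $\alpha>0$ and $\theta\in(0,\infty]$, and $\theta=\infty$ stands for the exact method $p_k=0$. If $\lambda_k=0$, we set $d_k=0$. Steps and sequences that obey the chosen rule are called *admissible*.

The method is *locally convergent* at $x^*\in X^*$ if, for each neighbourhood $U$ of $x^*$, all admissible sequences starting close enough to $x^*$ stay in $U$ and converge to a point of $X^*$. When solutions are singular or nonisolated, local convergence is usually studied under the following condition.

**Definition 1.1.** The map $F$ has a *Hölderian local error bound of order* $\gamma\in(0,1]$ at $x^*\in X^*$ if $\delta(x)\le c^{-1}\|F(x)\|^\gamma$ near $x^*$ for some $c>0$.

For $\gamma=1$ and Lipschitz continuous $J$, Yamashita and Fukushima [14] proved quadratic convergence of the exact method with $\alpha=2$, and Fan and Yuan [7] extended this to $\alpha\in[1,2]$. Inexact steps were treated in [3, 5, 6, 9]. For $2<\alpha<4$, the known exponent for the exact method is $4-\alpha$, which yields convergence only if $\alpha<3$. As we recall, Behling and Fischer [3] give examples on the admissible inexactness and on failure for $\alpha\ge4$, and the survey [8] leaves the range $3\le\alpha<4$ open.

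Wang and Fan [13] allowed general $\gamma$ and a Jacobian that is Hölder continuous of order $v$. They considered rule (3) with $\alpha<2\gamma(1+v)$ and assumed that the iterates converge to $X^*$. Their Theorem 2.4 gives
$$\delta_{k+1}\le C\delta_k^{\,r}\tag{5}$$
with an explicit exponent that satisfies
$$r\le\gamma\min\Big\{1+\alpha,\ 1+v,\ \alpha+\theta,\ (1+v)\theta,\ (1+v)\Big(1+v-\frac{\alpha}{2\gamma}\Big)\Big\}.\tag{6}$$
They proved a similar result for rule (4) when $\gamma>2/(2+v)$.

Exponents that deteriorate with $\gamma$ also appear in the work of Ahookhosh et al. [1] on exact steps, of Symoens, Rahimi and Ahookhosh [12] on inexact steps, and of Lee and Wright [10] on proximal Newton methods. For $v=1$, the superlinear convergence theorem of [12] requires $\gamma>(\sqrt5-1)/2$ and gives order at most $2\gamma$. All of these estimates bound the error from above.

We determine the largest $r$ for which (5) holds near $x^*$ for all such $F$ and all admissible steps. Put
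$$\rho=\min\Big\{1+\alpha,\ 1+v,\ \alpha+\theta,\ (1+v)\theta,\ (1+v)\Big(1+v-\frac\alpha2\Big)\Big\},\qquad \alpha^*=\frac{2v(2+v)}{1+v}.\tag{7}$$

| Error bound | Rule | Range of $\alpha$ | Best exponent |
|---|---|---|---|
| $\gamma>1/(1+v)$ | (3) or (4) | $\alpha<2(1+v)$ | $\rho$ |
| $\gamma\le1/(1+v)$ | (3) | $\alpha<2$ | $\rho_1=\min\{1,\theta,(1+v)(1-\frac\alpha2)\}$ |
| $\gamma\le1/(1+v)$ | (4) | $\alpha<1$ | $\rho_2=\min\{1,\theta,(1+v)\frac{2-2\alpha}{2-\alpha}\}$ |

These ranges contain those of [13]. The right side of (6) is at most $\gamma\rho$, so the first row is a strict improvement whenever $\gamma<1$. For $\gamma\le1/(1+v)$, the right side of (6) is at most $\rho_1$. For $\gamma=1$, the estimate with exponent $\rho$ is due to [13], and our contribution is its optimality.

The main part of the paper is the construction of lower bounds that hold along entire trajectories. They give the following results.

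- If $\rho>1$, there is a system on which the order is exactly $\rho$ from *every* nearby starting point outside $X^*$, for suitable admissible perturbations.
- There is one system whose whole solution set repels the exact method for every $\alpha\ge\alpha^*$.
- The method is locally convergent on the whole class if and only if $\gamma>1/(1+v)$ and $\rho>1$.
- For $v=1$, where $\alpha^*=3$, more smoothness does not help. The exact method attains the order $4-\alpha$ on a polynomial system for each $\alpha\in(2,3)$. On another polynomial system it fails to be locally convergent for every $\alpha\ge3$.

Sections 2 and 3 prove the upper bounds for rules (3) and (4). Section 4 proves the lower bounds, and Section 5 contains closing remarks.

## 2. Convergence rate for $\lambda_k=\|F_k\|^\alpha$

We use the hypotheses of [13] on $F$, but do not assume that the iterates converge.

**Assumption 2.1.** There are $x^*\in X^*$, $b\in(0,1)$, $c,L>0$ and $\gamma,v\in(0,1]$ such that, for all $x,y\in N(x^*,b)$,

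(a) $\delta(x)\le c^{-1}\|F(x)\|^\gamma$;

(b) $\|J(x)-J(y)\|\le L\|x-y\|^v$.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the point and the step, and $A\asymp B$ if $A\lesssim B\lesssim A$. Integrating (b) gives
$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^{1+v},\qquad x,y\in N(x^*,b).\tag{8}$$
For $x\in N(x^*,b/4)$, let $\bar x$ be a nearest point of $X^*$. Then $\bar x\in N(x^*,b/2)$ and
$$\|J(x)^TF(x)\|\lesssim\|F(x)\|\lesssim\delta(x).\tag{9}$$

The first lemma explains why $\gamma$ does not appear in $\rho$. For isolated solutions it follows from [1, Proposition 1]. For $\gamma=1$, it is related to the constant rank theorem of Behling and Iusem [4].

**Lemma 2.2.** *Let Assumption 2.1 hold with $\gamma(1+v)>1$. There are $\sigma>0$ and $b_1\in(0,b/4]$, with $Lb_1^v\le\sigma/4$, such that*

(i) *for $z\in X^*\cap N(x^*,b/2)$, every nonzero singular value of $J(z)$ is at least $\sigma$;*

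(ii) *$\|F(x)\|\ge\sigma\delta(x)/2$ on $N(x^*,b_1)$.*

*Proof.* Choose $t_1\in(0,b/4]$ so that $c^{-1}(17Lt^{1+v})^\gamma\le t/2$ for $0<t\le t_1$. Put $\sigma=16Lt_1^v$, and take any $b_1\in(0,b/4]$ with $Lb_1^v\le\sigma/4$.

(i) Suppose that $J(z)h=\mu w$ and $J(z)^Tw=\mu h$ for unit vectors $h,w$ and some $\mu\in(0,\sigma)$. Write $\mu=16Lt^v$, so that $t<t_1$. By (8), $\|F(z+th)\|\le17Lt^{1+v}$. Hence some $z'\in X^*$ satisfies $\|z'-z-th\|\le t/2$. In particular, $h^T(z'-z)\ge t/2$ and $\|z'-z\|\le2t$. Since $F(z)=F(z')=0$, (8) yields
$$8Lt^{1+v}=\mu t/2\le w^TJ(z)(z'-z)\le L(2t)^{1+v}\le4Lt^{1+v},$$
a contradiction.

(ii) We may assume $e=x-\bar x\ne0$. Let $h\in\ker J(\bar x)$. By (8) and (a), $\delta(\bar x+th)=O(|t|^{\gamma(1+v)})=o(|t|)$ as $t\to0$. Thus
$$\|e\|=\delta(x)\le\|e-th\|+o(|t|)=\|e\|-t\,h^Te/\|e\|+o(|t|).$$
Both signs of $t$ are allowed, so $h^Te=0$. Now (i) gives $\|J(\bar x)e\|\ge\sigma\|e\|$. By (8), $\|F(x)\|\ge\sigma\|e\|-L\|e\|^{1+v}\ge\sigma\|e\|/2$. ∎

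The next lemma holds for arbitrary $\lambda$ and $p$. Its first part is standard (cf. [12, 14]), and its second part uses the splitting of singular values from [7].

**Lemma 2.3.** *Let Assumption 2.1 hold, and let $x\in N(x^*,b/4)$, $\lambda>0$ and $p\in\mathbb R^n$. Write $F,J,\delta$ for the values at $x$, and let $d=(J^TJ+\lambda I)^{-1}(-J^TF+p)$. Then*
$$\|d\|\le\frac{\|p\|}\lambda+\min\Big\{\delta+\frac{L\delta^{1+v}}{\sqrt\lambda},\ \frac{\|F\|}{\sqrt\lambda},\ \frac{\|J^TF\|}{\lambda}\Big\}.\tag{10}$$
*If $\gamma(1+v)>1$ and $x,x+d\in N(x^*,b_1)$, then also*
$$\delta(x+d)\lesssim\lambda\delta+\|p\|+\delta^{1+v}+\|d\|^{1+v}.\tag{11}$$

*Proof.* Put $M=J^TJ+\lambda I$ and $e=x-\bar x$. By (8), $F=Je+\eta$ with $\|\eta\|\le L\delta^{1+v}$. Inequality (10) follows from
$$\|M^{-1}\|\le\lambda^{-1},\qquad\|M^{-1}J^T\|\le\lambda^{-1/2},\qquad\|M^{-1}J^TJ\|\le1.$$

Corresponding singular values of $J$ and $J(\bar x)$ differ by at most $\|J-J(\bar x)\|\le L\delta^v$ (see [11]). By Lemma 2.2, each singular value of $J$ is therefore at least $\sigma/2$ or at most $L\delta^v$. Let $P$ be the orthogonal projector onto the span of the right singular vectors of the first group. Since $M(e+d)=\lambda e+p-J^T\eta$,
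$$\|JP(e+d)\|\le\frac2\sigma(\lambda\delta+\|p\|)+\|\eta\|.$$
For the remaining directions,
$$\|J(I-P)(e+d)\|\le L\delta^v(\delta+\|d\|)\le2L\delta^{1+v}+L\|d\|^{1+v}.$$
Using $F+Jd=J(e+d)+\eta$ and (8), we obtain
$$\|F(x+d)\|\le\frac2\sigma(\lambda\delta+\|p\|)+4L\delta^{1+v}+2L\|d\|^{1+v}.$$
Lemma 2.2(ii) at $x+d$ gives (11). ∎

**Theorem 2.4.** *Let Assumption 2.1 hold and use rule (3). Put $\tau=\min\{1,\theta,1+v-\alpha/2\}$.*

(i) *If $\gamma(1+v)>1$ and $\alpha<2(1+v)$, there are $C,\varepsilon>0$ such that*
$$\|d_k\|\le C\delta_k^\tau,\qquad\delta_{k+1}\le C\delta_k^\rho\qquad\text{whenever }x_k\in N(x^*,\varepsilon).\tag{12}$$

(ii) *If $\gamma(1+v)>1$ and $\rho>1$, the method is locally convergent at $x^*$. For $x_0$ near $x^*$, the limit $x_\infty$ satisfies $\|x_k-x_\infty\|\lesssim\delta_k^\tau$. If also $\theta\ge1$, then $\|x_{k+1}-x_\infty\|\lesssim\|x_k-x_\infty\|^\rho$.*

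(iii) *If $\alpha<2$, then for every $\gamma$ we have $\delta_{k+1}\lesssim\delta_k^{\rho_1}$ whenever $x_k\in N(x^*,b/4)$.*

*Proof.* The estimates are trivial if $F_k=0$, so assume $F_k\ne0$.

(i) By (9) and Lemma 2.2, on $N(x^*,b_1)$ we have
$$\lambda_k\asymp\delta_k^\alpha,\qquad\|p_k\|\lesssim\delta_k^{\alpha+\theta}.\tag{13}$$
Then (10) gives $\|d_k\|\lesssim\delta_k^\tau$. Since $\tau>0$, the point $x_{k+1}$ lies in $N(x^*,b_1)$ if $\varepsilon$ is small. Now (11) gives the exponent $\min\{1+\alpha,\alpha+\theta,(1+v)\tau\}=\rho$.

(ii) Since $\rho>1$, part (i) applies. Given $U$, decrease $\varepsilon$ so that $N(x^*,\varepsilon)\subset U$ and $C\varepsilon^{\rho-1}\le1/2$. Suppose that
$$\|x_0-x^*\|+\frac{C\|x_0-x^*\|^\tau}{1-2^{-\tau}}\le\varepsilon.$$
By (12) and induction, all iterates lie in $N(x^*,\varepsilon)$ and $\delta_{k+1}\le\delta_k/2$. The steps are summable, so $x_k\to x_\infty\in X^*$, and
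$$r_k:=\|x_k-x_\infty\|\le C\delta_k^\tau/(1-2^{-\tau}).$$

Now let $\theta\ge1$. If $\alpha\le2v$, then $\tau=1$ and $r_{k+1}\lesssim\delta_{k+1}\lesssim r_k^\rho$. If $\alpha>2v$, then $\rho=(1+v)\tau$, and (11) gives
$$\delta_{k+1}\lesssim\delta_k^{1+v}+\|d_k\|^{1+v}\lesssim(r_k+r_{k+1})^{1+v}.$$
Hence $r_{k+1}\lesssim r_k^\rho+r_{k+1}^\rho$. Since $r_{k+1}\le2\varepsilon$, the last term can be absorbed into the left side when $\varepsilon$ is small.

(iii) By (10) and the inequality $\min\{A,B\}\le A^{1-\alpha/2}B^{\alpha/2}$,
$$\|d_k\|\le\frac{\|p_k\|}{\lambda_k}+\delta_k+\frac{\min\{L\delta_k^{1+v},\|F_k\|\}}{\|F_k\|^{\alpha/2}}\lesssim\delta_k^\theta+\delta_k+\delta_k^{(1+v)(1-\alpha/2)}.$$
The claim follows from $\delta_{k+1}\le\delta_k+\|d_k\|$. ∎

**Corollary 1.** *Let Assumption 2.1 hold with $v=1$ and $\gamma>1/2$. Under rule (3) with $\alpha\in[1,2]$ and $\theta\ge1$, the method is locally convergent at $x^*$, and the iterates converge Q-quadratically.*

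## 3. Convergence rate for $\lambda_k=\|J_k^TF_k\|^\alpha$

For rule (4) we need a lower bound on $\|J^TF\|$. It comes from the argument of [13, Lemma 3.1], combined with Lemma 2.2.

**Lemma 3.1.** *Let Assumption 2.1 hold with $\gamma(1+v)>1$. Then $\|J(x)^TF(x)\|\ge\sigma^2\delta(x)/8$ on $N(x^*,b_1)$.*

*Proof.* In the notation of the proof of Lemma 2.3, $\|F\|\ge\sigma\delta/2$ and $\|\eta\|\le\sigma\delta/4$. Therefore
$$\delta\|J^TF\|\ge F^TJe\ge\|F\|(\|F\|-\|\eta\|)\ge\sigma^2\delta^2/8.\qquad∎$$

**Theorem 3.2.** *Let Assumption 2.1 hold and use rule (4). Then statements (i) and (ii) of Theorem 2.4 hold unchanged. If $\alpha<1$, then for every $\gamma$ we have $\delta_{k+1}\lesssim\delta_k^{\rho_2}$ whenever $x_k\in N(x^*,b/4)$.*

*Proof.* The proofs of (i) and (ii) used the rule only through (13), which now follows from (9) and Lemma 3.1.

For the last claim we may assume $g=\|J_k^TF_k\|>0$. Put $\mu=(2-2\alpha)/(2-\alpha)\in(0,1)$. Then
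$$\min\{L\delta_k^{1+v}g^{-\alpha/2},\,g^{1-\alpha}\}\le(L\delta_k^{1+v}g^{-\alpha/2})^\mu(g^{1-\alpha})^{1-\mu}=(L\delta_k^{1+v})^\mu.$$
By (9) and (10), $\|d_k\|\lesssim\delta_k^\theta+\delta_k+\delta_k^{(1+v)\mu}$, and again $\delta_{k+1}\le\delta_k+\|d_k\|$. ∎

## 4. Sharpness of the convergence rates

The examples in this section serve for both rules. We write $\omega$ for $\|F\|$ under (3) and for $\|J^TF\|$ under (4). We use repeatedly that the exact step minimizes
$$\Phi(d)=\|F+Jd\|^2+\lambda\|d\|^2.$$

Each example can be made square by appending zero equations or unused variables. A component of $p_k$ along an unused variable affects neither $\delta$ nor the other variables. Hence, for finite $\theta$, the lower bounds also hold under the convention $\|p_k\|=\omega_k^{\alpha+\theta}$ of [13].

The main construction has two parts: a solution curve that bends as much as its smoothness permits at every point and every small scale, and extra equations that force a long step along that curve. The curve is a Weierstrass-type series with neighbouring scales placed in orthogonal coordinates, a device known from Assouad's embedding theorem [2].

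We identify $\mathbb C^2$ with $\mathbb R^4$ and use the real inner product. Put $\mathbf e_j=(1,0)$ for even $j$ and $\mathbf e_j=(0,1)$ for odd $j$.

**Lemma 4.1.** *For $v\in(0,1]$ and $K>0$, there are $h_0>0$ and $\varphi:\mathbb R\to\mathbb C^2$ such that $\varphi'$ is Hölder continuous of order $v$, $\|\varphi'\|\le1$, and*
$$\|\varphi(s+h)-\varphi(s)-\varphi'(s)h\|\ge K|h|^{1+v}\qquad(s\in\mathbb R,\ |h|\le h_0).\tag{14}$$

*Proof.* It suffices to find $\varphi_0$ with a bounded $v$-Hölder derivative that satisfies (14) for $|h|\le1$ with some constant $K_0>0$. For small $h_0$, the function $\varphi(s)=(K/K_0)h_0^{1+v}\varphi_0(s/h_0)$ then has all the required properties.

Let $E(z)=e^{iz}-1-iz$ for real $z$. It vanishes only at $0$, and its behaviour at $0$ and at infinity gives a constant $a>0$ with
$$a\min\{z^2,|z|\}\le|E(z)|\le2\min\{z^2,|z|\}.$$
For $v=1$, take $\varphi_0(s)=e^{is}\mathbf e_0$.

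For $v<1$, choose $R>1$ so large that $q=R^{-\min\{v,1-v\}}$ satisfies $4q/(1-q)\le a/2$. Set
$$\varphi_0(s)=\sum_{j\ge0}R^{-j(1+v)}e^{iR^js}\mathbf e_j.$$
The derivative is bounded, and
$$\|\varphi_0'(s+h)-\varphi_0'(s)\|\le\sum_{j\ge0}R^{-jv}\min\{2,R^j|h|\}\lesssim|h|^v.$$

The Taylor remainder of $\varphi_0$ is $\sum_jR^{-j(1+v)}e^{iR^js}E(R^jh)\mathbf e_j$. For $0<|h|\le1$, its $j$th term has norm between $am_j|h|^{1+v}$ and $2m_j|h|^{1+v}$, where
$$m_j=\min\{(R^j|h|)^{1-v},(R^j|h|)^{-v}\}.$$
Choose $l\ge0$ with $R^l|h|\le1<R^{l+1}|h|$, and put $m_*=\max\{m_l,m_{l+1}\}\ge R^{-v}$.

The terms $l$ and $l+1$ are orthogonal, so their sum has norm at least $am_*|h|^{1+v}$. On either side of this pair, the $m_j$ decay geometrically with ratio at most $q$. The other terms thus contribute at most $4qm_*|h|^{1+v}/(1-q)$, and we may take $K_0=aR^{-v}/2$. ∎

Given such a curve, write $x=(s,y)\in\mathbb R\times\mathbb C^2$ and put
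$$u(x)=y-\varphi(s),\qquad t(x)=\|u(x)\|.$$
The systems built from $\varphi$ will have $X^*=\{u=0\}$. Since $u$ is $\sqrt2$-Lipschitz, $\delta\le t\le\sqrt2\,\delta$ everywhere.

For a step $d=(h,d_y)$, let $\xi=u+d_y-\varphi'(s)h$ be the linearization of $u(x+d)$. By (14),
$$t(x+d)\ge K|h|^{1+v}-\|\xi\|\qquad\text{if }|h|\le h_0.\tag{15}$$

**Lemma 4.2.** *Let $v\in(0,1]$, $\beta\in(0,1)$ and $\kappa>0$. There are a curve $\varphi$, a map $F$ with $X^*=\{u=0\}$, and $t_0\in(0,1/2]$ with the following properties. Assumption 2.1 holds with $\gamma=1$ at every solution. At every $x$ with $0<t=t(x)\le t_0$, we have $t/2\le\omega\le2t$, and the exact step with any parameter $0<\lambda\le\kappa t^{2(1+v-\beta)}$ satisfies*
$$t(x+d)\ge2t^{(1+v)\beta}.$$

*Proof.* Take $\varphi$ from Lemma 4.1, with $K$ to be fixed at the end. Let $\chi$ be a smooth function that is positive on $(-1,1)$ and zero elsewhere. For $t>0$, define
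$$G(s,t)=\sum_{j\in\mathbb Z}A_j(t)\,e^{i(N_js+\ln t)}\mathbf e_j,\qquad A_j(t)=t^{1+v}\chi(j+\ln t),\qquad N_j=e^{\beta j}.$$
Set $G(s,0)=0$ and
$$F(x)=\big(u(x),\,G(s,t(x))\big).$$

*Regularity.* For each $t>0$, at most two terms of the sum are nonzero. Their indices are consecutive, so they lie in different complex coordinates, and they satisfy $N_j\asymp t^{-\beta}$. Moreover $\sum_jA_j^2\asymp t^{2+2v}$, because $\sum_j\chi(j+\cdot)^2$ is positive, continuous and periodic. Uniformly in $s$ and $0<t\le1$,
$$\|\partial_s^k\partial_t^lG\|\lesssim t^{1+v-k\beta-l}\quad(k+l\le2),\qquad\|G_s\|^2\asymp t^{2+2v-2\beta}.\tag{16}$$

As $\beta<1$, the map $(s,u)\mapsto G(s,\|u\|)$ is $O(\|u\|^{1+v})$, its first derivatives are $O(\|u\|^v)$, and its second derivatives are $O(\|u\|^{v-1})$. It is therefore $C^1$, with zero derivative where $u=0$.

This derivative is $v$-Hölder on $\{\|u\|\le1\}$. To see this, take two points at distance $\ell$, and let $t$ be the larger of their values of $\|u\|$. If $\ell\ge t/2$, use the bound on the first derivatives. If $\ell<t/2$, use the bound on the second derivatives along the joining segment.

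Composing with $x\mapsto(s,u(x))$ gives Assumption 2.1(b). Part (a) holds with $\gamma=1$ because $\delta\le t\le\|F\|$. Finally,
$$\|F\|=t+o(t),\qquad J^TF=(-\langle\varphi',u\rangle,u)+O(t^{1+2v}),$$
so $t/2\le\omega\le2t$ for small $t$.

*The step.* The constants in the estimates below depend only on $v,\beta,\kappa,\chi$. They are independent of $K$, because $\varphi$ enters only through the bound $\|\varphi'\|\le1$.

Put $H=G-tG_t$. Apart from their common phase factor, the $j$th terms of $G_s$ and $H$ are $iN_jA_j$ and $A_j-tA_j'-iA_j$. Hence, at every point,
$$-\langle G_s,H\rangle=\sum_jN_jA_j^2\asymp t^{2+2v-\beta}.\tag{17}$$

In the variables $(h,\xi)$, the exact step minimizes
$$\Phi=\|\xi\|^2+\Big\|H+G_sh+G_t\frac{\langle u,\xi\rangle}{t}\Big\|^2+\lambda\big(h^2+\|\xi-u+\varphi'h\|^2\big).$$
Comparison with $(h,\xi)=(0,0)$ gives $\|\xi\|^2\le\|H\|^2+\lambda t^2\lesssim t^{2+2v}$. The equation $\partial_h\Phi=0$ reads
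$$\big(\|G_s\|^2+\lambda(1+\|\varphi'\|^2)\big)h=-\langle G_s,H\rangle-\langle G_s,G_t\rangle\frac{\langle u,\xi\rangle}{t}-\lambda\langle\varphi',\xi-u\rangle.$$

By (16) and the bound on $\lambda$, the coefficient of $h$ is $\asymp t^{2+2v-2\beta}$. The last two terms on the right are $O(t^{2+3v-\beta})$ and $O(t^{3+2v-2\beta})$. Both are negligible compared with (17), since $v>0$ and $\beta<1$. So for small $t$,
$$c_1t^\beta\le h\le c_2t^\beta,$$
with $c_1,c_2>0$ independent of $K$.

Now fix $K=3c_1^{-1-v}$. Choose $t_0$ so small that, in addition, $c_2t^\beta\le h_0$ and $\|\xi\|\le t^{(1+v)\beta}$ for $t\le t_0$. The conclusion follows from (15). ∎

**Theorem 4.3.** *Fix $v\in(0,1]$ and either rule. In each of (i) and (ii), there are a map $F$ satisfying Assumption 2.1 at every solution for every $\gamma\in(0,1]$, a continuous function $t$ with $\delta\le t\le\sqrt2\,\delta$, and $t_0>0$, with the stated properties.*

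(i) *Let $\alpha\in(0,2(1+v))$ and $\theta\in(0,\infty]$ be given. There is $c_0>0$ such that, at every $x$ with $0<t(x)\le t_0$, some admissible step satisfies*
$$t(x+d)\ge c_0t(x)^\rho.\tag{18}$$
*If $\rho\le1$, this step also satisfies $t(x+d)\ge t(x)$. If $\rho>1$, every $x_0\notin X^*$ close enough to a given solution starts an admissible sequence with $\delta_k\to0$ and $\delta_{k+1}\asymp\delta_k^\rho$ for all $k$.*

(ii) *For all $\alpha\ge\alpha^*$ simultaneously, the exact step satisfies $t(x+d)\ge2t(x)$ whenever $0<t(x)\le t_0$. Consequently, from any starting point, the exact method has $\delta_k\to0$ only if some iterate lies in $X^*$.*

*Proof.* An error bound of order $1$ implies one of every smaller order on a neighbourhood where $\|F\|\le1$. So we need only check $\gamma=1$. We always take $t_0\le1/2$.

(i) At least one of the following four cases occurs.

*Case 1: $\rho=\min\{1+\alpha,\alpha+\theta\}$.* Take $F(x)=x$ on $\mathbb R$, with $t=|x|$ and $p=\operatorname{sign}(x)t^{\alpha+\theta}$. Then
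$$t(x+d)=\frac{t^{1+\alpha}+t^{\alpha+\theta}}{1+t^\alpha}\ge\frac{t^\rho}2.$$
If $\rho\le1$, then $\alpha+\theta\le1$ and the quotient is at least $t$.

*Case 2: $\rho=1+v$.* Take $F(x)=x+x|x|^v$, with $t=|x|$ and $p=0$. Then
$$x+d=\frac{\lambda x+vx|x|^vF'(x)}{F'(x)^2+\lambda}.$$
Both terms of the numerator have the sign of $x$, while $F'(x)\to1$ and $\lambda\to0$ as $x\to0$. This gives (18).

*Case 3: $\rho=(1+v)\theta$ with $\theta<1$.* Take $F=u$, using Lemma 4.1 with $K=4(2+2^\alpha)$. Here $J=(-\varphi',I)$, so $JJ^T\succeq I$ and $t\le\omega\le\sqrt2\,t$. The exact step $\bar d$ satisfies $\|\bar d\|\le t$ and
$$\|F+J\bar d\|=\lambda\|(JJ^T+\lambda I)^{-1}F\|\le2^\alpha t^{1+\alpha}\le2^\alpha t^\rho.$$

Let $w=(1,\varphi')/\sqrt{1+\|\varphi'\|^2}$, a unit vector in $\ker J$, and choose $p=\omega^{\alpha+\theta}w$. Then $d=\bar d+\omega^\theta w$ and $\xi=F+J\bar d$. For small $t$, we have $t^\theta/2\le h\le h_0$. By (15),
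$$t(x+d)\ge(K/4-2^\alpha)t^\rho=2t^\rho.$$

*Case 4: $\rho=(1+v)\beta$ with $\beta=1+v-\alpha/2\in(0,1)$.* Use Lemma 4.2 with $\kappa=16$, and take $p=0$. Since $\lambda\le(2t)^\alpha\le16t^\alpha$, we get $t(x+d)\ge2t^\rho$.

This proves (18) and the assertion for $\rho\le1$. If $\rho>1$, use these steps at every iteration. By Theorems 2.4 and 3.2, a sequence starting close enough to a solution stays in $\{t\le t_0\}$, converges, and satisfies (12). By (18), it never meets $X^*$ and satisfies the matching lower bound.

(ii) Apply Lemma 4.2 with $\beta=1/(1+v)$ and $\kappa=16$. Then $2(1+v-\beta)=\alpha^*$. For $\alpha\ge\alpha^*$ and $t\le t_0\le1/2$, we have $0<\lambda\le(2t)^{\alpha^*}\le16t^{\alpha^*}$, so $t(x+d)\ge2t(x)$. A sequence outside $X^*$ with $t(x_k)\to0$ would eventually double $t$ at every step, which is impossible. ∎

We turn to the remaining values of $\gamma$.

**Theorem 4.4.** *For each $v\in(0,1]$, there is a map $F:\mathbb R^2\to\mathbb R^2$ that satisfies Assumption 2.1 at $x^*=0$ for all $\gamma\le1/(1+v)$ and has the following properties.*

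(i) *The method is not locally convergent at $0$, for either rule and any $\alpha,\theta$.*

(ii) *Under rule (3) with $\alpha<2$, estimate (5) fails for every $r>\rho_1$. Under rule (4) with $\alpha<1$, it fails for every $r>\rho_2$.*

*Proof.* Take $F(s,y)=(f(s),y)$, where $f(0)=0$ and
$$f(s)=|s|^{1+v}\big(2+\sin(5\ln|s|)\big).$$
Then $X^*=\{0\}$, and $\|F(x)\|\ge(\|x\|/\sqrt2)^{1+v}$ for $\|x\|\le1$. Since $|f'|\lesssim|s|^v$ and $|f''|\lesssim|s|^{v-1}$, the Jacobian is $v$-Hölder, by the argument in Lemma 4.2. For $s>0$,
$$f'(s)/s^v=(1+v)\big(2+\sin(5\ln s)\big)+5\cos(5\ln s).$$
This function is periodic in $\ln s$ and takes values $\le-1$ and $\ge7$.

Hence $f'$ has positive zeros $s_j\to0$. At $(s_j,0)$ the step $d=0$ is admissible. This proves (i) and shows that (5) requires $r\le1$.

At $(0,y)$ we have $J=\operatorname{diag}(0,1)$ and $\omega=|y|$. For finite $\theta$, the perturbation $p=(|y|^{\alpha+\theta},0)$ gives $\delta(x+d)\ge|y|^\theta$. So (5) requires $r\le\theta$.

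Finally, let $a=\alpha/2$ under (3) and $a=\alpha/(2-\alpha)$ under (4). The third term of $\rho_1$ or $\rho_2$ is $(1+v)(1-a)$, and we may assume that it is less than $1$. Then $f(s)^a=o(s^v)$, so the intermediate value theorem gives arbitrarily small $s>0$ with $f'(s)=f(s)^a$. At such a point $(s,0)$, both rules give $\lambda=f'(s)^2$. The exact step has length $f(s)^{1-a}/2$, and therefore
$$\delta(x+d)\ge\tfrac12s^{(1+v)(1-a)}-s.$$
Thus (5) requires $r\le(1+v)(1-a)$. ∎

This completes the proof of the table in Section 1. It also identifies the parameters that guarantee convergence.

**Corollary 2.** *Fix $\gamma,v,\alpha,\theta$ and either rule. The method is locally convergent at $x^*$ for every $F$ satisfying Assumption 2.1, in every dimension, if and only if*
$$\gamma>\frac1{1+v},\qquad\theta>\frac1{1+v},\qquad\alpha+\theta>1,\qquad\alpha<\frac{2v(2+v)}{1+v}.$$
*In that case, the worst-case order of convergence of $\{\delta_k\}$ is exactly $\rho$.*

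*Proof.* The last three inequalities together are equivalent to $\rho>1$. Sufficiency follows from Theorems 2.4 and 3.2, and the order is exact by Theorem 4.3(i).

For necessity, use Theorem 4.4(i) if $\gamma\le1/(1+v)$, and Theorem 4.3(ii) if $\alpha\ge\alpha^*$. If $\alpha<\alpha^*$ and $\rho\le1$, Theorem 4.3(i) gives sequences starting arbitrarily near $x^*$ that either leave $\{t\le t_0\}$ or keep $t(x_k)\ge t(x_0)>0$. ∎

The map in Lemma 4.2 has limited smoothness. For $v=1$, the order $4-\alpha$ and the threshold $\alpha^*=3$ already occur for polynomials.

**Theorem 4.5.** *Consider the exact method with either rule. Both maps below satisfy Assumption 2.1 at $0$ with $\gamma=v=1$.*

(i) *For $x=(s_1,s_2,y_1,y_2)\in\mathbb R^4$, let*
$$u=y_1+s_1^2,\qquad w=y_2+2s_1s_2+s_1y_1+\tfrac23s_1^3,$$
$$F(x)=(u,\ w,\ u^2+s_1w,\ s_2u-s_1w).$$
*For each $\alpha\in(2,3)$, there are starting points arbitrarily near $0$ for which $0<\delta_k\to0$ and $\delta_{k+1}\asymp\delta_k^{4-\alpha}$.*

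(ii) *For $x=(s,y)\in\mathbb R^2$, let $u=s^2-y$ and $F(x)=(u,\ 20u^2+s^2u)$. There is $\bar s>0$ such that, for every $\alpha\ge3$ and every starting point $(s_0,0)$ with $0<s_0\le\bar s$, the iterates satisfy $s_{k+1}\ge5s_k$ until $s_k>\bar s$. In particular, the method is not locally convergent at $0$.*

*Proof.* The solution sets are $\{u=w=0\}$ and $\{u=0\}$. The error bounds hold because $(s_1,s_2,u,w)$ and $(s,u)$ are smooth coordinate systems. A subscript $+$ denotes a value at $x+d$.

In both parts we rescale $\Phi$ and use the following fact. On a compact family of quadratics with positive definite Hessians, an $o(1)$ change of the coefficients moves the minimizer by $o(1)$, uniformly.

(i) Put $\beta=2-\alpha/2\in(1/2,1)$. Consider points with $u>0$ and $z:=w/u^{2-\beta}\in[1/2,2]$. Below, $o(1)$ refers to $x\to0$ within this set. There $w=o(u)$ and $\omega/u\to1$.

Let $h_1,h_2$ be the first two components of $d$, and let $\xi=(\xi_1,\xi_2)$ be the linearization of $(u_+,w_+)$. Direct expansion gives
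$$F+Jd=\big(\xi_1,\ \xi_2,\ wh_1-u^2+2u\xi_1+s_1\xi_2,\ uh_2-wh_1+s_2\xi_1-s_1\xi_2\big),$$
$$u_+=\xi_1+h_1^2,\qquad w_+=\xi_2+h_1(2h_2-u+\xi_1)+\tfrac23h_1^3.\tag{19}$$

Substitute $h_1=u^\beta a_1$, $h_2=ua_2$ and $\xi=u^2\zeta$. Then $d/u^\beta-(a_1,0,0,0)$ is an affine function of $(a_1,a_2,\zeta)$ whose coefficients are $o(1)$. Since $\alpha+2\beta=4$, the coefficients of $\Phi/u^4$ differ by $o(1)$ from those of
$$\|\zeta\|^2+(za_1-1)^2+(a_2-za_1)^2+a_1^2.$$
The exact step therefore has
$$\zeta=o(1),\qquad a_1=\frac z{1+z^2}+o(1),\qquad a_2=\frac{z^2}{1+z^2}+o(1).$$

As $1/2<\beta<1$, (19) becomes
$$u_+=u^{2\beta}\big(a_1^2+o(1)\big),\qquad w_+=u^{1+\beta}\big(a_1(2a_2-1)+o(1)\big).$$
It follows that
$$z_+=u^{-(2\beta-1)(1-\beta)}\big(a_1^{2\beta-3}(2a_2-1)+o(1)\big).$$
The power of $u$ tends to infinity. The factor $2a_2-1$ tends to $-3/5$ at $z=1/2$ and to $3/5$ at $z=2$.

So for small $\varepsilon$, the following hold on $S=\{\|x\|\le\varepsilon,\ u>0,\ 1/2\le z\le2\}$:
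$$\|d\|\le u^\beta,\qquad u^{2\beta}/10\le u_+\le u^{2\beta}/2\le u/2,\tag{20}$$
$$z_+<1/2\ \text{ if }z=1/2,\qquad z_+>2\ \text{ if }z=2.\tag{21}$$

Take the starting points $x_0=(0,0,u_0,z_0u_0^{2-\beta})$ with $z_0\in I_0=[1/2,2]$. Here $u_0>0$ is any number so small that $\|x_0\|+u_0^\beta/(1-2^{-\beta})\le\varepsilon$ for all $z_0\in I_0$.

Suppose $I_k$ is a compact interval of values $z_0$ for which $x_0,\dots,x_k\in S$, and that $z(x_k)$ takes the values $1/2$ and $2$ at its two ends. By (20), $\|x_{k+1}\|\le\varepsilon$ and $u(x_{k+1})>0$ on $I_k$. The function $z(x_{k+1})$ is continuous on $I_k$. By (21), there is a compact subinterval $I_{k+1}$ on which it stays in $[1/2,2]$ and takes the values $1/2$ and $2$ at the ends.

Any $z_0\in\bigcap_kI_k$ gives a sequence that stays in $S$. On $S$ we have $\delta\asymp u$, and $2\beta=4-\alpha$, so (20) proves (i).

(ii) Consider points with $s>0$ and $z:=u/s^2\in[1/2,1]$. As $s\to0$, we have $\omega/u\to1$. Hence $\mu:=\lambda/s^6$ satisfies $0<\mu\le z^3+o(1)$, uniformly in $\alpha\ge3$.

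For $d=(h,d_y)$, put $\xi=u+2sh-d_y$. Then
$$F+Jd=\big(\xi,\ 2suh-20u^2+(40u+s^2)\xi\big),\qquad u_+=\xi+h^2.$$
Substitute $h=sa$ and $\xi=s^4\zeta$. The coefficients of $\Phi/s^8$ differ by $o(1)$ from those of
$$\zeta^2+(2za-20z^2)^2+\mu a^2.$$
Thus $\zeta=o(1)$ and $a=40z^3/(4z^2+\mu)+o(1)$.

For $z\in[1/2,1]$ and $0\le\mu\le z^3$, this fraction lies in $[40/9,10]$. So if $\bar s$ is small and $s\le\bar s$, then $4\le a\le11$, and
$$s_+=(1+a)s\ge5s,\qquad z_+=\frac{a^2+s^2\zeta}{(1+a)^2}\in[1/2,1].$$
The point $(s_0,0)$ has $z=1$, and the claim follows by induction. ∎

## 5. Conclusions

For rules (3) and (4), we have found the best exponent in (5) throughout the parameter ranges of [13], and the exact set of parameters that guarantee local convergence. The order $\gamma$ of the error bound affects these answers only through the test $\gamma(1+v)>1$. For a Lipschitz continuous Jacobian and $\gamma>1/2$, the exact method is guaranteed to be locally convergent precisely when $0<\alpha<3$. Its worst-case order is then $\min\{1+\alpha,2,4-\alpha\}$.

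When $\gamma(1+v)>1$, the proof of Theorem 2.4(i) and (ii) needs only (13). It therefore allows constant factors in the rules, as well as the combinations of $\|F_k\|^\alpha$ and $\|J_k^TF_k\|^\alpha$ used in [1, 12].

For $\gamma(1+v)>1$ and $\alpha<2(1+v)$, the stopping test $\|p_k\|\le\kappa\lambda_k\|d_k\|$ of [12] can also be used, with any fixed $\kappa<1$. In that case (10) gives $\|d_k\|\lesssim\delta_k^{\min\{1,1+v-\alpha/2\}}$, and (11) gives (5) with the value of $\rho$ at $\theta=\infty$.

For $\gamma\le1/(1+v)$, Theorem 4.4 shows that a local convergence theorem for these rules needs a further hypothesis, such as the Łojasiewicz gradient inequality used in [1].
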